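\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\RSS}{RSS}

\begin{document}

\title{\Large\bf The sample complexity of Gaussian graphical model selection is additive in degree and edge strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a Gaussian graphical model with $p$ variables, maximum degree $d$, and partial correlations of magnitude at least $\kappa\le1/2$ on its edges. Without further assumptions, the best known procedure recovers the graph from order $d\kappa^{-2}\log p$ observations, which exceeds the known lower bound by a factor as large as $d$. In this paper, we show that the product $d\kappa^{-2}$ is unnecessary. We construct an estimator that recovers the graph from
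$$
O\Big(\frac{\log p}{\kappa^2}+\frac{d\log p}{\log(2+d\kappa^2)}\Big)
$$
observations, whatever the condition number. This is optimal up to a constant when $\kappa\le d^{-1/2}$, and when $\kappa\ge d^{-1/2+\eta}$ for a fixed $\eta>0$. In the range between, it is optimal up to a factor $O(\log d/\log\log d)$. The estimator compares pairs of conditional regressions, and its analysis counts the competing neighborhoods through a perceptron argument. The same method determines the sample complexity of variable selection under an arbitrary unknown Gaussian design with conditional variances bounded below.
\end{abstract}

\section{Introduction}

A Gaussian graphical model represents the conditional dependence among $p$ variables by the nonzero entries of their precision matrix (Dempster, 1972). A basic question is how many independent observations are needed to recover this graph. The answer must involve the maximum degree $d$ and the smallest magnitude $\kappa$ of a nonzero partial correlation. These parameters leave the spectrum of the covariance matrix essentially unrestricted, and even a Gaussian random walk has a condition number that diverges with $p$. It is therefore of interest to determine the sample complexity in terms of $p$, $d$ and $\kappa$ alone.

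Meinshausen and B\"uhlmann (2006) estimated the graph by regressing each variable on the others with the Lasso. Ravikumar et al. (2011) and Ren et al. (2015) analyzed penalized likelihood and entrywise thresholding, respectively. These guarantees require incoherence or eigenvalue conditions. Wang et al. (2010a) proved that every method needs at least order $\kappa^{-2}\log p+d\log(p/d)/\log d$ observations. Misra et al. (2020) removed all additional conditions from the upper bound: their procedure DICE succeeds with $O(d\kappa^{-2}\log p)$ observations. Kelner et al. (2020) gave polynomial time algorithms for attractive and walk-summable models, with sample sizes that also contain the product $d\kappa^{-2}$. More recently, Tirukkonda and Dasarathy (2026) studied the optimal dependence on $\kappa$ for data from Glauber dynamics. For the unrestricted class, the upper bound multiplies $d$ by $\kappa^{-2}$ whereas the lower bound adds them. At $\kappa=d^{-1/2}$, for instance, the bounds are $d^2\log p$ and $d\log p$. To our knowledge, it has remained open which one is correct.

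The difficulty is that many wrong edges may together produce very little lack of fit. Jog and Loh (2015) exhibited graphs whose edge discrepancy grows while the Kullback--Leibler divergence stays bounded. The analysis of best subset selection by Wainwright (2009) excludes this by an eigenvalue condition, under which the lack of fit grows with the number of wrong variables. That growth pays for a union bound over the competing subsets. Without it, roughly $p^d$ competitors must be rejected on a signal of order $\kappa^2$.

In this paper, we show that the additive form is correct. The main observation is that a false neighborhood is a serious competitor only if all its false variables can carry coefficients of size $\kappa$. Such a neighborhood is determined by a linear rule with a margin. A perceptron argument then shows that only $p^{O(t)}$ sets of false variables can be accommodated within squared prediction distance $t\kappa^2$, however many variables they contain. We combine this count with a pairwise test whose error does not depend on the dimension of the fitted models. A preliminary screening step saves a further factor $\log(2+d\kappa^2)$ in the degree term. In particular, for fixed $\kappa$ the sample complexity is of order $d\log p/\log d$.

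Section 2 states the problem and its regression form. Section 3 constructs the estimator, and Section 4 gives the upper and lower bounds. Section 5 presents an example on which best subset selection does need the product $d\kappa^{-2}$. Section 6 summarizes what remains open, and all proofs are in the Appendix.

\section{Preliminaries}

Suppose that we observe $n$ independent copies of $Z=(Z_1,\ldots,Z_p)^T\sim N_p(0,\Sigma)$, where $\Sigma$ is positive definite and $\Omega=\Sigma^{-1}=(\omega_{jk})$. An unknown mean can be removed by orthogonal contrasts at the cost of one observation. The graph joins $j\ne k$ when $\omega_{jk}\ne0$, and $S_k$ denotes the neighborhood of $k$. Let $\tau_k^2=1/\omega_{kk}$ be the conditional variance of $Z_k$ given the other variables $Z_{-k}$. Then
\begin{equation}
Z_k=\beta^TZ_{-k}+\epsilon,\qquad \beta_j=-\omega_{jk}/\omega_{kk},
\label{eq:reg}
\end{equation}
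where $\epsilon\sim N(0,\tau_k^2)$ is independent of $Z_{-k}$. The support of $\beta$ is $S_k$.

If the variables are rescaled so that every $\tau_j=1$, then $|\beta_j|$ is the magnitude of the partial correlation between $Z_j$ and $Z_k$. On this scale, the covariance matrix $\Gamma$ of $Z_{-k}$ satisfies
\begin{equation}
(\Gamma^{-1})_{jj}\le1\quad\mbox{for every }j,
\label{eq:diag}
\end{equation}
since $(\Gamma^{-1})_{jj}=1-\omega_{jk}^2$. By the Cauchy--Schwarz inequality, (\ref{eq:diag}) implies
\begin{equation}
u_j^2\le u^T\Gamma u\quad\mbox{for every vector }u\mbox{ and every }j.
\label{eq:coord}
\end{equation}
We use no bound on the eigenvalues of $\Gamma$. The scales $\tau_j$ are unknown and have to be estimated.

Throughout, $2\le d<p$, $0<\kappa\le1/2$ and $0<\delta\le1/4$. As in Misra et al. (2020), the estimator is given $d$ and $\kappa$. We write
\begin{equation}
g=2+d\kappa^2,\qquad N=\frac{\log(p/\delta)}{\kappa^2}+\frac{d\log p}{\log g}.
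\label{eq:N}
\end{equation}
Since $g\le p$, we have $N\ge d$. The letters $c,C,C_1$ denote positive absolute constants, and $\asymp$ denotes equality up to constant factors.

\section{Proposed Methodology}

Split the data into two halves of size $m=\lfloor n/2\rfloor$. When a vertex $k$ and a half are under consideration, let $y\in\mathbb R^m$ contain the observations of $Z_k$ and let $X$ contain those of $Z_{-k}$. Write $\langle u,v\rangle_X=u^TX^TXv/m$ and $\|u\|_X^2=\langle u,u\rangle_X$.

The first half produces a list of candidate neighborhoods. For every $k$, compute the rough scale estimate
$$
\tilde\tau_k^2=\min_{|\supp(b)|\le d}\ m^{-1}\|y-Xb\|_2^2 .
$$
Set $\Lambda=4e^2g^{1/8}$. Let ${\cal L}_k$ consist of the sets $T$ with $|T|\le d$ for which some $b$ with support $T$ satisfies
\begin{equation}
m^{-1}\|y-Xb\|_2^2\le2\Lambda\tilde\tau_k^2,\qquad
|b_j|\ge\frac{\kappa\tilde\tau_k}{\sqrt{2\Lambda}\,\tilde\tau_j}\quad(j\in T).
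\label{eq:list}
\end{equation}
The sample size may be much smaller than $d\log p$, in which case $\tilde\tau_k^2$ can underestimate $\tau_k^2$ by a diverging factor. This is the ultra-high dimensional effect studied by Verzelen (2012), and the slack $\Lambda$ allows for it. The lists are nevertheless short enough for the second half to give the scales up to a constant factor. On that half, compute
\begin{equation}
\hat\tau_k^2=\min_{T\in{\cal L}_k}\ \min_{\supp(b)\subseteq T}\ m^{-1}\|y-Xb\|_2^2,
\label{eq:scale}
\end{equation}
and for the regression at vertex $k$ set the thresholds $a_j=\kappa\hat\tau_k/(4\hat\tau_j)$.

The candidates are then compared in pairs, again on the second half. Let $\hat\beta^U$ be the least squares estimate using the variables in $U$. For distinct $T,T'$ with union $U$, define
\begin{equation}
D(T\mid T')=\min\big\{\|u-\hat\beta^U\|_X:\ \supp(u)\subseteq U,\ |u_j|\ge a_j\mbox{ for all }j\in T\setminus T'\big\}.
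\label{eq:D}
\end{equation}
This is the distance that the joint fit must move so that every variable claimed only by $T$ has a substantial coefficient. It depends only on the residuals of $y$ and of those variables after regression on $T'$. We say that $T$ {\it beats} $T'$ if
$$
D(T\mid T')<D(T'\mid T),\qquad\mbox{or}\qquad T'\subsetneq T\ \mbox{ and }\ D(T\mid T')=0.
$$
Two sets cannot beat each other, because $D(T'\mid T)=0$ when $T'\subsetneq T$.

\begin{center}
\begin{minipage}{0.88\textwidth}
\hrule\medskip
{\it Algorithm 1}:\\
{\it Step 1.} From the first half, compute all $\tilde\tau_k$ and all lists ${\cal L}_k$.\\
{\it Step 2.} From the second half, compute all $\hat\tau_k$.\\
{\it Step 3.} For each $k$, scan ${\cal L}_k$, replacing the current set whenever the next set beats it. Call the final set $\widehat S_k$.\\
{\it Step 4.} Join $j$ and $k$ if $j\in\widehat S_k$ and $k\in\widehat S_j$.
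\medskip\hrule
\end{minipage}
\end{center}

If some list is empty, the output is arbitrary. If a set beats all other members of its list, Step 3 returns it. Once the signs of the constrained coefficients are fixed, both (\ref{eq:list}) and (\ref{eq:D}) reduce to convex quadratic programs in at most $2d$ variables. The algorithm solves $O(p(2ep/d)^d)$ such programs. Like DICE, it runs in polynomial time for fixed $d$.

Selection by pairwise tests goes back to Le Cam (1973); see also Birg\'e (2006). The closest procedure to ours is that of Gao et al. (2023), which compares two supports by adding a penalty for violating the minimum coefficient size to the residual sum of squares. The statistic (\ref{eq:D}) has no residual sum of squares term. This matters because the chi-squared gain from fitting many false variables is then never counted against the true set.

\section{Theoretical properties}

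Only the following two conditions are imposed on the positive definite matrix $\Omega$.
\begin{enumerate}
\item[(A1)] $|S_k|\le d$ for every $k$.
\item[(A2)] $|\omega_{jk}|\ge\kappa\sqrt{\omega_{jj}\omega_{kk}}$ for every edge $\{j,k\}$.
\end{enumerate}
Let $n^*=n^*(p,d,\kappa,\delta)$ be the smallest $n$ for which some estimator recovers the graph with probability at least $1-\delta$ for every such $\Omega$.

\begin{theorem}\label{thm:upper}
(Exact recovery) There is an absolute constant $C$ such that, under (A1) and (A2), Algorithm 1 recovers the graph with probability at least $1-\delta$ whenever
$$
n\ge C\Big(\frac{\log(p/\delta)}{\kappa^2}+\frac{d\log p}{\log(2+d\kappa^2)}\Big).
$$
\end{theorem}

\begin{theorem}\label{thm:lower}
(Lower bound) There is an absolute constant $c>0$ such that
$$
n^*\ge c\Big(\frac{\log(p/\delta)}{\kappa^2}+\frac{d\log p}{\log d}\Big).
$$
\end{theorem}

For fixed $\delta$ and $p\ge d^2$, Theorem \ref{thm:lower} is the bound of Wang et al. (2010a), whose ensembles we use. We add an argument giving $n^*\ge cd$, so that the statement covers every $d<p$. Comparing the two theorems gives the following.

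\begin{corollary}\label{cor}
(i) If $\kappa\le d^{-1/2}$, then $n^*\asymp\kappa^{-2}\log(p/\delta)$.

(ii) If $\kappa\ge d^{-1/2+\eta}$ with $\eta>0$, then $n^*\asymp\kappa^{-2}\log(p/\delta)+d\log p/\log d$, with constants depending only on $\eta$.

(iii) In all cases, the two bounds differ by a factor of at most
$$
C\Big(1+\frac{\min(d\kappa^2,\log d)}{\log(2+d\kappa^2)}\Big),
$$
which is $O(\log d/\log\log d)$ as $d\to\infty$, uniformly in $\kappa$.
\end{corollary}

Thus, for degrees up to $\kappa^{-2}$, recovering an arbitrarily conditioned model needs the same order of observations as locating a single edge among otherwise independent variables.

The method also applies to a single regression $Y=\beta^Tx+\epsilon$, where $x\sim N_p(0,\Gamma)$ and $\epsilon\sim N(0,\sigma^2)$ are independent. Here $\Gamma^{-1}$ need not be sparse.
\begin{enumerate}
\item[(A3)] $\Gamma$ is positive definite and satisfies (\ref{eq:diag}), $0<\sigma\le1$, and $\beta$ has at most $d$ nonzero entries, each of magnitude at least $\kappa$.
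\end{enumerate}

\begin{theorem}\label{thm:reg}
(Variable selection) Let $p\ge d^2$. The smallest sample size for which $\supp(\beta)$ can be recovered with probability at least $1-\delta$, uniformly over the unknown $(\Gamma,\sigma,\beta)$ satisfying (A3), is of order $N$. The lower bound holds already for $\Gamma=I$ and $\sigma=1$.
\end{theorem}

For independent covariates, bounds of this form are known from Wang et al. (2010b) and Rahnama Rad (2011). Theorem \ref{thm:reg} shows that independent covariates are least favorable up to a constant, once each coefficient is measured against the conditional standard deviation of its covariate.

\section{An example}

The following model shows that the improvement cannot come from a sharper analysis of best subset selection. Let $\Omega$ have unit diagonal, let $S=\{2,\ldots,d+1\}$, and set
\begin{equation}
\omega_{1j}=\omega_{j1}=\kappa\quad(j\in S),\qquad \omega_{jl}=\tfrac12+\kappa^2\quad(j,l\in S,\ j\ne l).
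\label{eq:example}
\end{equation}
All other vertices are isolated. The nontrivial block is the Gram matrix of the linearly independent vectors $f_0$ and $\kappa f_0+f_1/\sqrt2+(1/2-\kappa^2)^{1/2}f_j$, $j\in S$, where the $f_j$ are orthonormal. So $\Omega$ is positive definite and satisfies (A1) and (A2). The fraction of the variance of $Z_1$ explained by all its $d$ neighbors is only
\begin{equation}
R^2=\Omega_{1S}\Omega_{SS}^{-1}\Omega_{S1}
=\frac{d\kappa^2}{1/2-\kappa^2+d(1/2+\kappa^2)}\le2\kappa^2.
\label{eq:R2}
\end{equation}

\begin{proposition}\label{prop}
There are absolute constants $c>0$ and $p_0$ with the following property. Suppose that $p\ge\max(p_0,d^2)$ and $2d+\log p\le n\le c\,d\kappa^{-2}\log p$. In model (\ref{eq:example}), with probability at least $1/2$, the set $S$ does not minimize the residual sum of squares for $Z_1$ among sets of size $d$.
\end{proposition}

For $\kappa=d^{-1/2}$, best subset selection therefore still fails with order $d^2\log p$ observations, even when told the degree. Algorithm 1 succeeds with order $d\log p$.

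\section{Summary}

The degree and the edge strength contribute additively to the sample complexity of Gaussian graphical model selection, and no condition on the spectrum is needed for this. The bounds match up to constants except when $d\kappa^2$ diverges more slowly than every power of $d$. In that range we have not determined the exact order, and the factor in Corollary \ref{cor}(iii) remains. By Theorem \ref{thm:reg}, any improvement of the upper bound there must use more about the individual regressions than (A3). Our estimator is also exponential in $d$, and we make no claim that its sample size is attainable in time polynomial in both $p$ and $d$.

\section*{Appendix}

We use three standard facts. Let $G$ be an $m\times r$ matrix of independent standard normal variables.
\begin{enumerate}
\item[(F1)] If $2\le r\le m$ and $s>0$, then $P(\sigma_{\min}(G)\le s)\le\{es\sqrt m/(m-r+1)\}^{m-r+1}$ (Chen and Dongarra, 2005; Halko et al., 2011, Proposition A.3). For $r\le m/2$ and $\Lambda=4e^2g^{1/8}$, this gives
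$$
P\big(\sigma_{\min}^2(G)\le m/\Lambda\big)\le(2e/\sqrt\Lambda)^{m/2}=g^{-m/32}.
$$
\item[(F2)] For $r\le m$, all singular values of $G$ are within $\sqrt r+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). If $r\le m/64$, the eigenvalues of $G^TG/m$ thus lie in $[1/2,2]$ with probability at least $1-2e^{-m/128}$.
\item[(F3)] An $L$-Lipschitz function of a standard normal vector exceeds its median by $t$ or more with probability at most $e^{-t^2/(2L^2)}$ (Ledoux, 2001).
\end{enumerate}

\noindent{\bf Proof of Theorem \ref{thm:upper}:} The output of Algorithm 1 is unchanged when the variables are multiplied by positive constants, so we may assume that all $\tau_j=1$. The proof uses Lemmas \ref{lem:count} and \ref{lem:compare} below.

We first show that the lists contain the true neighborhoods. Let $\widehat\Sigma$ be the second moment matrix of the first half. Let ${\cal E}_1$ be the event that
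\begin{equation}
v^T\widehat\Sigma v\ge\Lambda^{-1}v^T\Sigma v\quad\mbox{whenever }|\supp(v)|\le2d,
\label{eq:rough}
\end{equation}
and that the true residual satisfies $m^{-1}\|y-X\beta\|_2^2\le2$ at every vertex. Apply (F1), after whitening, to every set of $\min(2d,p)$ variables, and apply (F2) to each residual. For $C$ large enough,
$$
P({\cal E}_1^c)\le p^{2d}g^{-m/32}+2pe^{-m/128}\le\delta/3.
$$
Every linear predictor of $Z_k$ from $Z_{-k}$ has mean squared error at least one. Hence, on ${\cal E}_1$,
\begin{equation}
\Lambda^{-1}\le\tilde\tau_k^2\le2\quad\mbox{for all }k.
\label{eq:roughscale}
\end{equation}
The true coefficient vector then satisfies (\ref{eq:list}), so $S_k\in{\cal L}_k$.

Next we bound the size of ${\cal L}_k$ on ${\cal E}_1$. Suppose that $b$ satisfies (\ref{eq:list}) with support $T$. By (\ref{eq:rough}) and (\ref{eq:roughscale}),
$$
1+(b-\beta)^T\Gamma(b-\beta)\le4\Lambda^2,\qquad |b_j|\ge\kappa/(2\Lambda)\quad(j\in T).
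$$
Lemma \ref{lem:count}, applied to $u=2\Lambda(b-\beta)/\kappa$ with $t=16\Lambda^4/\kappa^2$, bounds the number of possible sets $T\setminus S_k$. There are at most $2^d$ possibilities for $T\cap S_k$. Therefore
\begin{equation}
\log|{\cal L}_k|\le d\log2+64\Lambda^4\kappa^{-2}\log(2p+1)\le C_1N.
\label{eq:listsize}
\end{equation}
The last inequality uses $\Lambda^4=(4e^2)^4\sqrt g$ and
$$
\kappa^{-2}\sqrt g\le\frac{\kappa^{-2}g}{\log g}=\frac{2\kappa^{-2}+d}{\log g}.
$$
The constant $C_1$ does not depend on $C$.

Now condition on a first half in ${\cal E}_1$, so that the lists are fixed. Let ${\cal E}_2$ be the event that, for every $k$ and $T\in{\cal L}_k$, the second moment matrix of the second half on $\{k\}\cup S_k\cup T$ lies between one half and twice its expectation in the semidefinite order. These sets have at most $2d+1$ elements. By (F2) and (\ref{eq:listsize}), for $C$ large enough,
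$$
P({\cal E}_2^c)\le2p\exp(C_1N-m/128)\le\delta/3.
$$
On ${\cal E}_2$, (\ref{eq:scale}) gives $1/2\le\hat\tau_k^2\le2$ for every $k$, where the upper bound uses $S_k\in{\cal L}_k$. Thus every threshold lies in $[\kappa/8,\kappa/2]$. Also, condition (\ref{eq:design}) below holds at every vertex.

Finally, fix $k$ and condition further on its design matrix $X$ in the second half. Condition (\ref{eq:design}) depends only on $X$ and the list, and the noise in (\ref{eq:reg}) is still standard normal. Lemma \ref{lem:compare} holds simultaneously for all thresholds in $[\kappa/8,\kappa/2]$, so their dependence on the noise is harmless. Summing over $k$, the probability that ${\cal E}_2$ holds and some $S_k$ fails to beat another member of ${\cal L}_k$ is at most
$$
5p(2p+1)^8\exp(-m\kappa^2/1024)\le\delta/3.
$$
Outside the three exceptional events, $\widehat S_k=S_k$ for all $k$. \hfill$\Box$

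\begin{lemma}\label{lem:count}
Let $\Gamma$ be a positive definite matrix of order at most $p$ satisfying (\ref{eq:diag}). Fix an index set $S$ and $t>0$. Consider all vectors $u$ such that $u^T\Gamma u\le t$ and, for every $j\notin S$, either $u_j=0$ or $|u_j|\ge1$. These vectors produce at most $(2p+1)^{4t}$ sign patterns $(\sgn(u_j))_{j\notin S}$, where $\sgn(0)=0$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:count}:} We use the perceptron argument of Novikoff (1962). Its use for counting follows the covering number bounds of Zhang (2002).

Equip the space with the inner product $\langle u,v\rangle_\Gamma=u^T\Gamma v$, and let $z_j$ be the $j$-th column of $\Gamma^{-1}$. Then $\langle z_j,v\rangle_\Gamma=v_j$ and $\|z_j\|_\Gamma\le1$. Start from $w=0$. While some $j$ has $|u_j-w_j|\ge1/2$, replace $w$ by $w'=w+\frac12\sgn(u_j-w_j)z_j$. Each update satisfies
$$
\|u-w'\|_\Gamma^2=\|u-w\|_\Gamma^2-|u_j-w_j|+\tfrac14\|z_j\|_\Gamma^2\le\|u-w\|_\Gamma^2-\tfrac14,
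$$
so there are at most $4t$ updates. At termination, for $j\notin S$, we have $w_j>1/2$ if $u_j>0$, $w_j<-1/2$ if $u_j<0$, and $|w_j|<1/2$ if $u_j=0$. The sign pattern is thus determined by a sequence of at most $4t$ signed indices. There are at most $(2p+1)^{4t}$ such sequences. \hfill$\Box$

\begin{lemma}\label{lem:compare}
Let $y=X\beta+\sigma\xi$, where $X$ is fixed with at most $p$ columns, $\xi\sim N_m(0,I)$ and $0<\sigma\le1$. Suppose that $|\beta_j|\ge\kappa$ on $S=\supp(\beta)$. Let ${\cal L}$ be a fixed family of sets. Assume that, for some positive definite $\Gamma$ satisfying (\ref{eq:diag}),
\begin{equation}
u^T\Gamma u\le2\|u\|_X^2\quad\mbox{whenever }\supp(u)\subseteq S\cup T\mbox{ for some }T\in{\cal L}.
\label{eq:design}
\end{equation}
Then, with probability at least $1-5(2p+1)^8\exp(-m\kappa^2/1024)$, the set $S$ beats every $T\in{\cal L}\setminus\{S\}$ for every choice of thresholds $a_j\in[\kappa/8,\kappa/2]$.
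\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:compare}:} Put $\rho=(2p+1)^8\exp(-m\kappa^2/1024)$. We may assume $\rho\le1/5$. Let ${\cal F}=\{T\setminus S:T\in{\cal L}\}$. For $F\in{\cal F}$, write $\Delta^F=\hat\beta^{S\cup F}-\beta$. By (\ref{eq:design}), the columns in $S\cup F$ are linearly independent, and $X\Delta^F$ is the orthogonal projection of $\sigma\xi$ onto their span. All distances below are taken in $\|\cdot\|_X$.

First, we assign a distance to each false sign pattern. For a vector $s$ with entries in $\{0,\pm1\}$ and nonempty support $F\in{\cal F}$, define the closed convex set
$$
K_s=\{u:\ \supp(u)\subseteq S\cup F,\ s_ju_j\ge\kappa/8\mbox{ for all }j\in F\}.
$$
Let $u_s$ be its element of smallest norm, and put $r_s=\|u_s\|_X$ and $t_s=128r_s^2/\kappa^2$. By (\ref{eq:design}), the vector $8u_s/\kappa$ satisfies the conditions of Lemma \ref{lem:count} with $t=t_s$, and its sign pattern outside $S$ is $s$. Hence at most $(2p+1)^{4t}$ patterns have $t_s\le t$. Moreover, $t_s\ge1$ by (\ref{eq:coord}). Grouping the patterns by the integer part of $t_s$ gives
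\begin{equation}
\sum_s e^{-mr_s^2/8}\le\sum_{l\ge1}(2p+1)^{4(l+1)}e^{-lm\kappa^2/1024}\le\sum_{l\ge1}\rho^l\le2\rho.
\label{eq:sum}
\end{equation}
Let $r_F$ be the minimum of $r_s$ over the patterns with support $F$.

Second, we bound the statistic of a false set from below. By convexity, $\langle u,u_s\rangle_X\ge r_s^2$ for all $u\in K_s$. The coordinates in $S$ are unconstrained in $K_s$, so $K_s-\beta=K_s$. Therefore
$$
\dist(\hat\beta^{S\cup F},K_s)=\dist(\Delta^F,K_s)\ge r_s-\langle\Delta^F,u_s\rangle_X/r_s.
$$
The subtracted term equals $\sigma\xi^TXu_s/(mr_s)$, which is centered normal with variance at most $1/m$. It is at least $r_s/2$ with probability at most $e^{-mr_s^2/8}$. If $T\setminus S=F\ne\emptyset$, the feasible set defining $D(T\mid S)$ lies in the union of the $K_s$ with $\supp(s)=F$. By (\ref{eq:sum}), with probability at least $1-2\rho$,
\begin{equation}
D(T\mid S)>r_F/2\quad\mbox{for all }T\in{\cal L}\mbox{ with }F=T\setminus S\ne\emptyset.
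\label{eq:false}
\end{equation}

Third, we bound the statistic of the true set from above. For $F\in{\cal F}$, let
$$
A_F=\dist\big(\hat\beta^{S\cup F},\ \{u:\supp(u)\subseteq S\cup F,\ |u_j|\ge\kappa/2\mbox{ for all }j\in S\}\big).
$$
Then $D(S\mid T)\le A_F$ for every $T$ with $T\setminus S=F$. In particular, no union bound over $T\cap S$ is needed. By (\ref{eq:coord}) and (\ref{eq:design}), for $j\in S$,
$$
\mathrm{Var}(\Delta_j^F)=\sigma^2\max_{u\ne0,\ \supp(u)\subseteq S\cup F}\frac{u_j^2}{m\|u\|_X^2}\le\frac2m.
$$
If $|\Delta_j^F|\le\kappa/2$ for all $j\in S$, then $A_F=0$. Consequently,
\begin{equation}
P(A_F>0)\le2pe^{-m\kappa^2/16}\le\rho.
\label{eq:median}
\end{equation}
Thus $A_F$ has median zero. It is also an $m^{-1/2}$-Lipschitz function of $\xi$, since projection is a contraction and the distance to a fixed set is $1$-Lipschitz. For nonempty $F$, (F3) gives $P(A_F\ge r_F/2)\le e^{-mr_F^2/8}$. We sum this using (\ref{eq:sum}), and use (\ref{eq:median}) for $F=\emptyset$. With probability at least $1-3\rho$, every $F\in{\cal F}$ satisfies
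\begin{equation}
A_F<r_F/2\ \mbox{ if }F\ne\emptyset,\qquad A_F=0\ \mbox{ if }F=\emptyset.
\label{eq:true}
\end{equation}

The events used for (\ref{eq:false}) and (\ref{eq:true}) do not involve the thresholds. Suppose that both hold, and let $T\in{\cal L}\setminus\{S\}$. If $T\not\subseteq S$, then $D(S\mid T)<r_F/2<D(T\mid S)$. If $T\subsetneq S$, then $D(S\mid T)=0$. In either case $S$ beats $T$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:lower}:} Fix an estimator whose error probability is at most $\delta$ throughout the class. By data processing, for any event $E$ with $P^{\otimes n}(E)\ge3/4$,
\begin{equation}
n\KL(P\|Q)\ge\tfrac34\log\{1/Q^{\otimes n}(E)\}-\log2.
\label{eq:dp}
\end{equation}
Let $Q=N_p(0,I)$, whose graph is empty. Given $M\ge2$ models in the class with distinct nonempty graphs, one of these graphs is returned under $Q$ with probability at most $\delta/M$. Since $M/\delta\ge8$, the corresponding model $P$ satisfies
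\begin{equation}
n\KL(P\|Q)\ge\tfrac5{12}\log(M/\delta).
\label{eq:many}
\end{equation}

First, take the $p-1$ precision matrices with unit diagonal and a single edge $\{1,j\}$ of weight $\kappa$. Each has divergence $\kappa^2/(1-\kappa^2)+\frac12\log(1-\kappa^2)\le\kappa^2$ from $Q$. So (\ref{eq:many}) gives $n\ge c\kappa^{-2}\log(p/\delta)$.

Second, take $\Omega=I+{\bf 1}_U{\bf 1}_U^T$, where ${\bf 1}_U$ is the indicator of a set of size $d$. The normalized edge weights equal $1/2$, and the divergence from $Q$ is at most $\frac12\log(1+d)$. There are $\binom pd\ge(p/d)^d$ such models. Thus $n\ge c\,d\log(p/d)/\log d$.

Third, we show that $n>r/8$, where $r=d+1$. Suppose instead that $1\le n\le r/8$. On the first $r$ coordinates, let $\Omega=I+\gamma vv^T$ with $v$ uniform on the unit sphere, and keep the other coordinates independent standard normal. As $\gamma\to\infty$, the probability that $\gamma v_j^2\ge1$ for all $j\le r$ tends to one. In that case the model satisfies (A1) and (A2), and its graph is nonempty. The total variation distance between this mixture of sampling distributions and $Q^{\otimes n}$ must therefore be at least $1/2-o(1)$.

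Let $V$ be the $n\times r$ data matrix on these coordinates. Both of its laws are invariant under right multiplication by orthogonal matrices, so their distance equals the distance between the laws of $VV^T$. Under $Q$, this matrix has the Wishart law $W_n(r)$ with identity scale. Under the mixture, it is distributed as $W+(1+\gamma)^{-1}zz^T$, with $W\sim W_n(r-1)$ and an independent $z\sim N_n(0,I)$. Since $W$ has a density, the latter law tends to $W_n(r-1)$ in total variation.

The density ratio of $W_n(r)$ to $W_n(r-1)$ is proportional to $\det(W)^{1/2}$. Under $W_n(r)$, we have $E\log\det W=n\log2+\sum_{i=1}^n\psi((r-i+1)/2)$, where $\psi$ is the digamma function. The two Kullback--Leibler divergences between these laws therefore sum to
$$
\frac12\Big\{\psi\Big(\frac r2\Big)-\psi\Big(\frac{r-n}2\Big)\Big\}\le\frac n{r-n}\le\frac17,
$$
where we used $\psi'(x)\le2/x$ for $x\ge1$. By Pinsker's inequality their distance is at most $14^{-1/2}<1/2$, a contradiction.

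The three bounds prove the theorem, because $d+d\log(p/d)/\log d=d\log p/\log d$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:reg}:} For the upper bound, let $n\ge CN$ and split the sample as before. On the first half, let ${\cal L}$ consist of the supports of all $b$ with at most $d$ nonzero entries, each of magnitude at least $\kappa$, such that $m^{-1}\|y-Xb\|_2^2\le2$. By (F1) and (F2), with probability at least $1-\delta/3$, the vector $\beta$ qualifies and $u^T\Gamma u\le\Lambda\|u\|_X^2$ for all $u$ with at most $2d$ nonzero entries.

On this event every qualifying $b$ has $\|b-\beta\|_X^2\le8$, and so $(b-\beta)^T\Gamma(b-\beta)\le8\Lambda$. Lemma \ref{lem:count} with $u=(b-\beta)/\kappa$ gives $\log|{\cal L}|\le C_1N$, as in (\ref{eq:listsize}). By (F2), condition (\ref{eq:design}) then holds on the second half except with probability $\delta/3$. Run Step 3 with all $a_j=\kappa/2$. By Lemma \ref{lem:compare}, it returns $\supp(\beta)$ except with a further probability $\delta/3$.

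For the lower bound, let $\Gamma=I$ and $\sigma=1$. Each of the $p$ models with a single coefficient $\kappa$ has divergence $\kappa^2/2$ from the model $\beta=0$. The argument for (\ref{eq:many}) gives $n\ge c\kappa^{-2}\log(p/\delta)$. Next consider the $M=\binom pd\ge p^{d/2}\ge4$ models $\beta=\kappa{\bf 1}_U$ with $|U|=d$. Let $Q$ make $Y$ independent of $x$ with law $N(0,1+d\kappa^2)$. Each model has divergence $\frac12\log(1+d\kappa^2)$ from $Q$, and some $U$ is returned under $Q$ with probability at most $1/M$. By (\ref{eq:dp}),
$$
\tfrac n2\log(1+d\kappa^2)\ge\tfrac14\log M\ge\tfrac d8\log p.
$$
Hence $n\ge cN$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Proposition \ref{prop}:} Let $y$ contain the $n$ observations of $Z_1$. Write $\ell(T)=\log\{\|y\|_2^2/\RSS(T)\}\ge0$, where $\RSS(T)$ is the residual sum of squares on $T$. We have $(1-R^2)\|y\|_2^2\sim\chi_n^2$ and $\RSS(S)\sim\chi^2_{n-d}$. By (\ref{eq:R2}) and $n\ge2d$,
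$$
E\ell(S)=-\log(1-R^2)+\psi(n/2)-\psi((n-d)/2)\le4\kappa^2+4d/n.
$$
By Markov's inequality, $\ell(S)\le16\kappa^2+16d/n$ with probability at least $3/4$.

For large $p_0$, the isolated variables contain $d$ disjoint groups of a common size $q\ge\sqrt p/2$. Build a set $T$ by visiting the groups in order. From each, take the column with the largest absolute inner product with the current residual. Given the past, the columns of a new group are independent standard normal vectors.

Let $A$ and $B$ be the squared lengths of the chosen column along and orthogonal to the residual. Then $A$ is the maximum of $q$ independent $\chi_1^2$ variables, and $B\sim\chi^2_{n-1}$. For large $p_0$, with probability at least $7/8$ we have $A\ge\log q$ and $B\le32n$. In that case $\ell$ increases by at least $\log(1+A/B)\ge\log q/(64n)$, since $n\ge\log p$. By Markov's inequality, this happens in at least half of the steps with probability at least $3/4$. Then $\ell(T)\ge d\log q/(128n)$.

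For large $p_0$ and small $c$, this exceeds $16\kappa^2+16d/n$. Hence $\RSS(T)<\RSS(S)$ with probability at least $1/2$. \hfill$\Box$

\section*{References}
\begin{small}
\begin{description}
\item Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, 42.
\item Chen, Z. and Dongarra, J. (2005). Condition numbers of Gaussian random matrices. {\it SIAM J. Matrix Anal. Appl.}, 27.
\item Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In {\it Handbook of the Geometry of Banach Spaces}, Vol. I.
\item Dempster, A. (1972). Covariance selection. {\it Biometrics}, 28.
\item Gao, M., Tai, W. M. and Aragam, B. (2023). Optimal neighbourhood selection in structural equation models. arXiv preprint.
\item Halko, N., Martinsson, P.-G. and Tropp, J. (2011). Finding structure with randomness. {\it SIAM Review}, 53.
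\item Jog, V. and Loh, P.-L. (2015). On model misspecification and KL separation for Gaussian graphical models. arXiv:1501.02320.
\item Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. {\it NeurIPS}.
\item Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. {\it Ann. Statist.}, 1.
\item Ledoux, M. (2001). {\it The Concentration of Measure Phenomenon}. American Mathematical Society.
\item Meinshausen, N. and B\"uhlmann, P. (2006). High-dimensional graphs and variable selection with the Lasso. {\it Ann. Statist.}, 34.
\item Misra, S., Vuffray, M. and Lokhov, A. (2020). Information theoretic optimal learning of Gaussian graphical models. {\it COLT}.
\item Novikoff, A. (1962). On convergence proofs on perceptrons. {\it Symposium on the Mathematical Theory of Automata}, 12.
\item Rahnama Rad, K. (2011). Nearly sharp sufficient conditions on exact sparsity pattern recovery. {\it IEEE Trans. Inform. Theory}, 57.
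\item Ravikumar, P., Wainwright, M., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. {\it Electron. J. Statist.}, 5.
\item Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. {\it Ann. Statist.}, 43.
\item Tirukkonda, V. and Dasarathy, G. (2026). Mixing-free and signal-optimal learning of Gaussian graphical models from Glauber dynamics. arXiv:2607.18559.
\item Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. {\it Electron. J. Statist.}, 6.
\item Wainwright, M. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. {\it IEEE Trans. Inform. Theory}, 55.
\item Wang, W., Wainwright, M. and Ramchandran, K. (2010a). Information-theoretic bounds on model selection for Gaussian Markov random fields. {\it ISIT}.
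\item Wang, W., Wainwright, M. and Ramchandran, K. (2010b). Information-theoretic limits on sparse signal recovery: dense versus sparse measurement matrices. {\it IEEE Trans. Inform. Theory}, 56.
\item Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. {\it J. Mach. Learn. Res.}, 2.
\end{description}
\end{small}

\end{document}
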